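# Multi-view Subspace Learning with Any Number of Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view subspace learning fits one latent representation to several data sources while constraining the reconstruction model of each source separately. With two views the regularized problem can be solved globally, but the known argument fails from three views on. We determine how the cost of global training grows with the number $V$ of views. For any nonnegative convex loss, with the latent dimension left to the regularizer, a randomized algorithm finds factors whose objective is within a factor $1+\epsilon$ of the global minimum. Its arithmetic cost is $(1/\epsilon)^{O(V)}$ times a polynomial of fixed degree. Under the gap exponential time hypothesis, this exponent is optimal up to a constant factor at every sufficiently small fixed $\epsilon$.

The algorithm rests on a general result. A nonconvex quadratic program over the unit ball, with $m$ constraints and normalized coefficients, can be solved to additive error $\epsilon$ in objective and constraints at a cost of $(1/\epsilon)^{O(m)}$ times a nearly linear function of the input size. The existing algebraic algorithms cost $n^{O(m)}$ in dimension $n$. We also prove that, under the exponential time hypothesis, their exponent is unavoidable for exact feasibility.

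## 1 Introduction

Many data sets describe each object through several sources, such as a panel of assays, an array of cameras, or translations of one document. A shared low dimensional representation should explain all of these *views* without letting one of them consume the capacity of the model. Optimization has been an obstacle since the earliest work on this task. Canonical correlation analysis of two views is an eigenvalue problem, whereas Horst's extension to several views [2] is a nonconvex problem with many stationary points [3].

In this paper we study the formulation of White, Yu, Zhang and Schuurmans [1], which combines an arbitrary convex loss with a separate norm constraint for each view. Building on convex matrix factorization [4, 5], they showed that two views can be trained globally by searching over a single view weight. They left more views as future work. Their proof relies on the exactness of a semidefinite relaxation with two quadratic constraints, and that exactness is lost with three.

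Two kinds of guarantee are available beyond this point. Semidefinite relaxation is efficient for any number of views but loses a constant factor [7, 8]. Real algebraic geometry solves problems with a fixed number of quadratic constraints to any accuracy, but the number of constraints appears in the exponent of the dimension [9–11]. This leaves open whether each additional view must raise the degree of the running time in the size of the data.

We show that it need not, provided a relative error $\epsilon$ is accepted. The results are as follows.

- The image of the unit ball under $m$ normalized quadratic forms can be covered to accuracy $\epsilon$, with explicit preimages, using $(1/\epsilon)^{O(m)}\log n$ matrix-vector products (Theorem 8). For fixed $m$ and $\epsilon$, this solves quadratic programs over the ball to additive error $\epsilon$ in nearly linear time (Corollary 9).
- The problem of [1], with $V$ views and a nonnegative convex loss, can be solved within a factor $1+\epsilon$ at a cost of $(1/\epsilon)^{O(V)}$ times a polynomial of fixed degree (Theorem 12).
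- Under standard complexity hypotheses, the exponent must be linear in $V$. Exact solvability of $m$ real quadratic equations is W[1]-hard in $m$ (Theorem 14).

The algorithms are randomized. The constants in their exponents are large, so these results classify the problem and are not offered as a practical method.

**Notation:** A prime denotes transposition and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. The Euclidean, spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm sp}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Throughout, $n\ge2$, $m\ge1$ and $0<\epsilon\le1/2$. Upper bounds count real arithmetic operations, including square roots and Gaussian draws. An eigendecomposition is charged polynomially in its order.

## 2 Background

Let $Z$ be an $n\times t$ data matrix whose rows are divided into $V$ nonempty views. A subscript $v$ selects the rows of view $v$. The training problem is

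$$\min_{C,H}\;L(CH;Z)+\alpha\|H\|_{2,1}\quad\text{s.t.}\quad C_{:,i}\in\mathcal C:=\{c:\|c_v\|\le1\text{ for all }v\}\ \text{ for all } i. \tag{1}$$

Here $L$ is convex in its first argument, $\alpha>0$, and $\|H\|_{2,1}=\sum_i\|H_{i,:}\|$. As in [1], the number of rows of $H$ is free. Unequal bounds on the views can be absorbed into $L$ by rescaling rows.

An *atom* is a matrix $ch'$ with $c\in\mathcal C$ and $\|h\|\le1$. The following is [1, Proposition 2], whose proof does not depend on the number of views.

**Proposition 1.** *The least value of $\|H\|_{2,1}$ over feasible factorizations $Y=CH$ is a norm $|||Y|||^*$, whose unit ball is the convex hull of the atoms. Its dual norm is*

$$|||\Gamma|||=\max_{c\in\mathcal C}\|\Gamma'c\|=\max_{\|h\|\le1}\sum_v\|\Gamma_vh\|. \tag{2}$$

Atoms have Frobenius norm at most $\sqrt V$, and all unit vectors lie in $\mathcal C$. Hence

$$\|Y\|_F/\sqrt V\le|||Y|||^*\le\|Y\|_{\rm tr}\le\sqrt n\,\|Y\|_F. \tag{3}$$

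Problem (1) is therefore the convex problem of minimizing $L(Y;Z)+\alpha|||Y|||^*$, and its difficulty lies in evaluating (2). When the $\Gamma_v$ are whitened views, (2) is Horst's problem.

For positive weights $\eta$ with $\sum_v\eta_v\le1$, let $E_\eta$ multiply view $v$ by $\eta_v^{-1/2}$. The identity behind [1] is $|||\Gamma|||=\inf_\eta\|E_\eta\Gamma\|_{\rm sp}$ for $V=2$. It fails for three scalar views. If the rows of $\Gamma$ are planar unit vectors at angles of $120^\circ$, then $|||\Gamma|||^2=4$, while $\|E_\eta\Gamma\|_{\rm sp}^2\ge\frac12\sum_v1/\eta_v\ge9/2$.

The weights still provide a useful normalization, by Nesterov's $\pi/2$ theorem [7].

**Proposition 2.** *Consider the weights $\eta_v=a_v/(2V)$, where the $a_v$ are positive integers with sum at most $2V$. There are at most $4^V$ such weight vectors, and one of them satisfies $\|E_\eta\Gamma\|_{\rm sp}\le\sqrt\pi\,|||\Gamma|||$.*

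(See Appendix A.)

## 3 Reformulation

Problem (2) depends on $c$ only through $V+1$ quadratic forms, so we study such families in general. Given symmetric $n\times n$ matrices $A_1,\dots,A_m$, write

$$A(\lambda)=\sum_j\lambda_jA_j,\qquad \mathcal A(X)=(\langle A_j,X\rangle)_{j\le m},\qquad q(x)=\mathcal A(xx').$$

Let $|\cdot|$ be either the $\ell_1$ or the $\ell_\infty$ norm on $\mathbb R^m$, with dual norm $|\cdot|_*$. Call the family *normalized* if

$$\|A(\lambda)\|_{\rm sp}\le|\lambda|\quad\text{for all }\lambda. \tag{4}$$

We assume this from now on. It implies

$$|\mathcal A(X)|_*\le\|X\|_{\rm tr},\qquad |q(x)-q(y)|_*\le\|x-y\|\,\|x+y\|. \tag{5}$$

We use explicit nets. For $p\in\{1,2,\infty\}$ and $\delta\le1$, the points of $\delta m^{-1/p}\mathbb Z^m$ in the unit $\ell_p$ ball form a $\delta$-net of that ball, by rounding toward zero. They correspond to integer vectors of $\ell_1$ norm at most $m/\delta$, so there are at most $(11/\delta)^m$ of them. Write $\mathcal N(\delta)$ for this net of $\{|\lambda|\le1\}$.

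Fix $0<\theta\le10^{-6}$ and define

$$r=\lceil7m/\theta^2\rceil,\qquad \mathcal F=\{\Sigma:\ 0\preceq\Sigma\preceq\tfrac2rI,\ \operatorname{tr}\Sigma\le2\}.$$

Pad every $A_j$ with $r$ zero rows and columns. This leaves the image of the ball unchanged and makes the $r$ largest eigenvalues of every $A(\lambda)$ nonnegative.

We will split any value $q(x^*)$ into a part in the convex set $\mathcal A(\mathcal F)$ and a part attained in an $r$-dimensional spectral subspace. The tool is a standard multiplier rule.

**Lemma 3.** *Let $F$ and $f$ be smooth, and let $z$ minimize $|F|_*+f$ over a convex set $\mathcal D$. Then there is $|\lambda|\le1$ such that $\langle\nabla(f-\lambda'F)(z),w-z\rangle\ge0$ for all $w\in\mathcal D$.*

*Proof.* Minimality and the triangle inequality give $|DF(z)(w-z)|_*+\langle\nabla f(z),w-z\rangle\ge0$ for all $w\in\mathcal D$. Write the norm as a maximum over the compact ball $|\lambda|\le1$ and apply the minimax theorem. ■

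**Lemma 4.** *For every $\|x^*\|\le1$ there are $\|x\|\le1$, $\Sigma\in\mathcal F$ and $|\lambda|\le1$ such that*

$$|q(x)+\mathcal A(\Sigma)-q(x^*)|_*\le2\theta,\qquad A(\lambda)x=2\theta x,$$

*and at most $r$ eigenvalues of $A(\lambda)$ exceed $\theta$.*

*Proof.* Minimize

$$|q(x)+\mathcal A(\Sigma)-q(x^*)|_*+2\theta\|x\|^2+\theta\operatorname{tr}\Sigma \tag{6}$$

over all $x$ and all $0\preceq\Sigma\preceq\frac2rI$. A minimizer exists by coercivity. The point $(x^*,0)$ has value at most $2\theta$, which gives the error bound, $\|x\|\le1$ and $\operatorname{tr}\Sigma\le2$.

By Lemma 3 there is $|\lambda|\le1$ such that $A(\lambda)x=2\theta x$ and $\Sigma$ minimizes $\langle\theta I-A(\lambda),\cdot\rangle$ over $0\preceq\Sigma\preceq\frac2rI$. Thus $u'\Sigma u=2/r$ for every unit eigenvector $u$ of $A(\lambda)$ with eigenvalue above $\theta$. Since $\operatorname{tr}\Sigma\le2$, there are at most $r$ such eigenvalues, counted with multiplicity. ■

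The unequal prices in (6) are essential. Mass in $x$ costs twice as much as mass in $\Sigma$, which separates the eigenvalue of $x$ from all but $r$ of the eigenvalues. No spectral gap in the input is needed.

The next lemma shows that the convex part can be realized by adding a single random vector.

**Lemma 5.** *Fix $\|w\|\le6$ and $\Sigma\in\mathcal F$, and draw $\xi\sim N(0,\Sigma)$. With probability at least $0.9$,*

$$|q(w+\xi)-q(w)-\mathcal A(\Sigma)|_*\le64\theta.$$

(See Appendix B.)

The gap in Lemma 4 allows both $\lambda$ and its eigenvectors to be approximated. For each $\lambda\in\mathcal N(\theta^2)$, let $U_\lambda$ have $r$ orthonormal columns and satisfy

$$\operatorname{tr}(U_\lambda'A(\lambda)U_\lambda)\ \ge\ \sum_{i\le r}e_i(\lambda)-\theta^3, \tag{7}$$

where $e_1(\lambda)\ge e_2(\lambda)\ge\cdots$ are the eigenvalues of $A(\lambda)$. Put $\Sigma_\lambda=\frac2rU_\lambda U_\lambda'$, and let $\mathcal P\subseteq\mathcal F$ be the convex hull of these matrices. We can now state the reformulation.

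**Theorem 6.** *For every $\|x^*\|\le1$ there are $\lambda\in\mathcal N(\theta^2)$, $y\in\mathbb R^r$ with $\|y\|\le1$, and $\bar\Sigma\in\mathcal P$ such that*

$$|q(U_\lambda y)+\mathcal A(\bar\Sigma)-q(x^*)|_*\le12\theta.$$

*Proof.* Take $x$ and $\Sigma$ from Lemma 4, and let $\lambda$ be a net point within $\theta^2$ of its multiplier. By (4) and Weyl's inequality,

$$\|(A(\lambda)-2\theta I)x\|\le\theta^2,\qquad e_{r+1}(\lambda)\le5\theta/4.$$

Let $Q$ be the spectral projector of $A(\lambda)$ for the eigenvalues that are at least $3\theta/2$. The first inequality gives $\|x-Qx\|\le2\theta$.

Let $P=U_\lambda U_\lambda'$, let $u_i$ be an orthonormal eigenbasis of $A(\lambda)$, and put $p_i=\|Pu_i\|^2$. Since $\sum_ip_i=r$,

$$\sum_{i\le r}e_i-\langle P,A(\lambda)\rangle=\sum_{i\le r}(e_i-e_{r+1})(1-p_i)+\sum_{i>r}(e_{r+1}-e_i)p_i. \tag{8}$$

All terms on the right are nonnegative, so (7) gives $\|(I-P)Q\|_F^2\le\theta^3/(\theta/4)=4\theta^2$. Hence $\|x-Px\|\le4\theta$. For $y=U_\lambda'x$, (5) gives $|q(U_\lambda y)-q(x)|_*\le8\theta$.

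Now take any $|\mu|\le1$ and a net point $\nu$ within $\theta^2$ of it. The maximum of $\langle A(\nu),\cdot\rangle$ over $\mathcal F$ is $\frac2r\sum_{i\le r}e_i(\nu)$, because these eigenvalues are nonnegative. By (5) and (7),

$$\mu'\mathcal A(\Sigma)\le\mu'\mathcal A(\Sigma_\nu)+4\theta^2+2\theta^3\le\mu'\mathcal A(\Sigma_\nu)+2\theta.$$

The minimax theorem then yields $\bar\Sigma\in\mathcal P$ with $|\mathcal A(\Sigma)-\mathcal A(\bar\Sigma)|_*\le2\theta$. Adding the three errors finishes the proof. ■

Neither the number of subspaces in Theorem 6 nor their dimension depends on $n$.

## 4 Efficient Training Procedure

We first search the subspaces of Theorem 6. We then use the search to find atoms, and the atoms to solve (1).

**Searching a subspace:** A net of the ball in $\mathbb R^r$ has size exponential in $m/\theta^2$, which is too large. Instead we look for the approximate solution nearest to a random point. With constant probability, that solution is stably determined by its $m$ multipliers and fewer than $3m$ further coordinates.

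Let $B_1,\dots,B_m$ be a normalized family of order $r$, with quadratic map $q_B$. Build a list as follows.

1. Draw $g\sim N(0,I_r/r)$.
2. For each $\mu\in\mathcal N(\theta^5)$, put $T_\mu=\theta I-B(\mu)$. Let $W_\mu$ be its spectral subspace for $[-\theta^4,\theta^4]$. Let $S_\mu$ equal the inverse of $T_\mu$ on $W_\mu^\perp$ and zero on $W_\mu$.
3. If $\dim W_\mu<3m$, list the points $\theta S_\mu g+z$, where $z$ runs over a $\theta$-net of the ball of radius $5$ in $W_\mu$.

The list has at most $(11/\theta^5)^m(55/\theta)^{3m}$ points.

**Lemma 7.** *With probability at least $1/2$, for every $\|y^*\|\le1$ the list contains a point $\tilde y$ with $\|\tilde y\|\le6$ and $|q_B(\tilde y)-q_B(y^*)|_*\le75\theta$.*

*Proof.* Let $P_\mu$ project onto $W_\mu$. These projectors do not depend on $g$. We use the bound $\Pr(\chi_d^2\le ad)\le(ea)^{d/2}$ together with $r\le8m/\theta^2$. If $\dim W_\mu\ge3m$, then

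$$\Pr(\|P_\mu g\|\le10\theta^3)\le\Pr(\chi^2_{3m}\le800m\theta^4)\le(27\theta^2)^{3m}.$$

Summed over the net, this is at most $(11\cdot27^3\,\theta)^m\le1/4$. Also $\Pr(\|g\|>2)\le1/4$. So with probability at least $1/2$,

$$\|g\|\le2,\qquad\text{and}\qquad\|P_\mu g\|>10\theta^3\ \text{ whenever }\dim W_\mu\ge3m. \tag{9}$$

Assume (9), and let $y$ minimize $|q_B(y)-q_B(y^*)|_*+\theta\|y-g\|^2$. Comparison with $y^*$ bounds the minimum by $9\theta$. Hence $|q_B(y)-q_B(y^*)|_*\le9\theta$ and $\|y\|\le5$.

Lemma 3 gives $(\theta I-B(\mu_0))y=\theta g$ for some $|\mu_0|\le1$. A net point $\mu$ within $\theta^5$ of $\mu_0$ therefore satisfies

$$\|T_\mu y-\theta g\|\le5\theta^5. \tag{10}$$

Applying $P_\mu$ to (10) gives $\theta\|P_\mu g\|\le5\theta^4+5\theta^5$. By (9), $\dim W_\mu<3m$.

Applying $S_\mu$ to (10) gives $\|(I-P_\mu)y-\theta S_\mu g\|\le5\theta$. Choosing $z$ within $\theta$ of $P_\mu y$ yields a listed point with $\|\tilde y-y\|\le6\theta$. By (5), $|q_B(\tilde y)-q_B(y)|_*\le66\theta$. ■

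**Covering the image:** Combining this search with Theorem 6 and Lemma 5 gives the main algorithmic result.

**Theorem 8.** *Let $A_1,\dots,A_m$ satisfy (4), and suppose a vector can be multiplied by all of them in $\tau$ operations. A randomized algorithm using*

$$(1/\epsilon)^{O(m)}\,(\tau+n)\log n$$

*operations lists $(1/\epsilon)^{O(m)}$ points of the unit ball. With probability at least $2/3$, for every $\|x^*\|\le1$ some listed point $x$ satisfies $|q(x)-q(x^*)|_*\le\epsilon$.*

*Proof.* At first we allow the listed points to leave the ball. The algorithm has four steps.

1. Compute $U_\lambda$ satisfying (7) for every $\lambda\in\mathcal N(\theta^2)$.
2. For each such $\lambda$, run the subspace search on the normalized family $U_\lambda'A_jU_\lambda$.
3. For each $a$ in a $\theta$-net of $\{|a|_*\le2\}$, find $\Sigma^a=\sum_\lambda\pi_\lambda\Sigma_\lambda\in\mathcal P$ that minimizes $|\mathcal A(\Sigma^a)-a|_*$ to within $\theta$. Draw $\xi_a=\sum_\lambda\sqrt{2\pi_\lambda/r}\,U_\lambda g_\lambda$ with fresh standard Gaussian vectors $g_\lambda$, so that $\xi_a\sim N(0,\Sigma^a)$.
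4. List all sums $U_\lambda\tilde y+\xi_a$, and delete the padding coordinates.

Block power iteration performs Step 1, with probability at least $0.9$, in $(1/\theta)^{O(m)}(\tau+n)\log n$ operations (Appendix B). The remaining steps fit the same bound. In particular, Step 3 only requires linear programs of size $(1/\theta)^{O(m)}$, solved to accuracy $\theta$.

Suppose Step 1 succeeds. Fix $x^*$ and take $\lambda,y,\bar\Sigma$ from Theorem 6. Some net point $a$ has $|\mathcal A(\Sigma^a)-\mathcal A(\bar\Sigma)|_*\le3\theta$. Apply Lemma 7 with target $y$. Then apply Lemma 5 with $w=U_\lambda\tilde y$, which is independent of $\xi_a$. With probability at least $0.45$,

$$|q(U_\lambda\tilde y+\xi_a)-q(x^*)|_*\le(12+3+75+64)\theta=154\theta.$$

There is a fixed set of at most $(11/\theta)^m$ points of the ball whose images are $2\theta$-dense in the image of the ball. Repeating Steps 2–4 $O(m\log(1/\theta))$ times serves all of these points with probability at least $0.9$. The error is then at most $156\theta$ for every $x^*$.

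To obtain points of the ball, run this algorithm on the normalized family $A_1/2,\dots,A_m/2,I_n/2$. The point $x$ that serves $x^*$ has $|q(x)-q(x^*)|_*\le312\theta$ and $\|x\|^2\le1+312\theta$. Project all listed points onto the ball, which moves $q(x)$ by at most $312\theta$. Taking $\theta=10^{-6}\epsilon$ completes the proof. ■

**Corollary 9.** *Let $f_j(x)=x'A_jx+2b_j'x+d_j$ for $0\le j\le m$, with $\|A_j\|_{\rm sp}\le1$, $\|b_j\|\le1$ and $N$ nonzero coefficients in all. Suppose that*

$$f^*=\min\{f_0(x):\ \|x\|\le1,\ f_1(x)\le0,\dots,f_m(x)\le0\}$$

*is feasible. With probability at least $2/3$, in $(1/\epsilon)^{O(m)}(N+n)\log n$ operations one can find $\|x\|\le1$ with $f_0(x)\le f^*+\epsilon$ and $f_j(x)\le\epsilon$ for all $j\ge1$.*

(See Appendix B.) No convexity or constraint qualification is assumed.

**Recovering an atom:** For (2) we use the $\ell_\infty$ norm on multipliers. Theorem 8 then controls the total violation over all views, so $\epsilon$ need not be divided by $V$.

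**Theorem 10.** *Let $\Gamma$ have $N$ nonzero entries. With probability at least $2/3$, in $(1/\epsilon)^{O(V)}(N+n+t)\log(nt)$ operations one can find an atom $G$ with $\langle\Gamma,G\rangle\ge(1-\epsilon)|||\Gamma|||$.*

*Proof.* Assume $\Gamma\ne0$. Estimate $\|E_\eta\Gamma\|_{\rm sp}$ within a factor $1.1$ for every weight vector of Proposition 2, using $O(V)$ runs of the power method for each. With probability at least $0.99$, this gives $\eta$ and $\sigma$ with $\|E_\eta\Gamma\|_{\rm sp}\le\sigma\le2|||\Gamma|||$.

Let $M=E_\eta\Gamma\Gamma'E_\eta/\sigma^2$, and let $\Pi_v$ project onto view $v$. The family $M/2,\Pi_1/2,\dots,\Pi_V/2$ satisfies (4) for the $\ell_\infty$ norm. Run the algorithm of Theorem 8 on it twice, with accuracy $\epsilon^2/32$.

Let $c^*$ attain (2) and put $x^*=E_\eta^{-1}c^*$, so that $\|x_v^*\|^2\le\eta_v$ and $\|x^*\|\le1$. With probability at least $8/9$, some listed $x$ satisfies

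$$|x'Mx-x^{*\prime}Mx^*|+\sum_v\big|\|x_v\|^2-\|x^*_v\|^2\big|\le\epsilon^2/16.$$

Obtain $\bar x$ by projecting each block $x_v$ onto the ball of radius $\sqrt{\eta_v}$. Then $\|x-\bar x\|^2\le\sum_v(\|x_v\|^2-\eta_v)_+\le\epsilon^2/16$. The vector $c=E_\eta\bar x$ lies in $\mathcal C$, and

$$\|\Gamma'c\|=\sigma\|M^{1/2}\bar x\|\ge\sigma\big(\|M^{1/2}x^*\|-\epsilon/2\big)\ge(1-\epsilon)|||\Gamma|||.$$

Treat every listed point in this way, keep the best $c$, and take $h=\Gamma'c/\|\Gamma'c\|$. ■

Repeating the algorithm and keeping the best atom reduces the failure probability exponentially.

**Recovering $C$ and $H$:** Passing from approximate linear maximization to convex minimization follows established lines [8, 17, 18]. Appendix C proves the two statements that we need.

**Lemma 11.** *Given $Y$, a number of successful calls to Theorem 10 that is polynomial in $n$ and $1/\epsilon$ yields a feasible factorization $Y=CH$ and a matrix $\Gamma$ with $|||\Gamma|||\le1$ and $\|H\|_{2,1}\le(1+\epsilon)\langle\Gamma,Y\rangle$.*

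**Theorem 12.** *Let $L(\cdot\,;Z)$ be a finite, nonnegative convex function, accessed through values and subgradients. Let $\ell$ be a known bound on the Frobenius norm of its subgradients on the ball $\|Y\|_F\le\sqrt V\,L(0;Z)/\alpha$. With probability at least $2/3$, one can find a feasible pair $(C,H)$ whose objective in (1) is at most $1+\epsilon$ times the global minimum. The number of operations and loss evaluations is*

$$(1/\epsilon)^{O(V)}\cdot\operatorname{poly}\big(n,\,t,\,\log(2+\ell/\alpha)\big),$$

*where the degree of the polynomial is an absolute constant.*

At any fixed accuracy, training thus remains polynomial even with $V=O(\log n)$ views.

## 5 Comparisons

**Algebraic methods.** Barvinok [9] proved that a fixed number $m$ of homogeneous quadratic equations can be decided in polynomial time. Grigoriev and Pasechnik [10] compute solutions in time $n^{O(m)}$. Bienstock [11] treats optimization, with polynomial dependence on $\log(1/\epsilon)$. These are the closest earlier results, and they remain preferable at exponentially small error. Theorem 8 replaces the dimension by $1/\epsilon$ in the base of the exponential. Minimizing distance to a generic point is a classical device in this area, and Lemma 7 is a quantitative form of it.

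**Nearly linear time methods.** Such algorithms are known for the trust region problem [12] and for one general quadratic constraint [13]. Both problems have exact convex relaxations. To our knowledge, Corollary 9 is the first bound for every fixed number of constraints that is nearly linear in the input and polynomial in $1/\epsilon$.

**Relaxations and local methods.** Semidefinite relaxation approximates (2) within $\sqrt{\pi/2}$, and Bach [8] develops such relaxations for structured factorization. Guo [19] applies a convex min-max formulation to multi-view clustering. Alternating minimization [6] accepts any number of views but has no global guarantee.

**Convexity of quadratic images.** The principle that solutions spread over many directions behave convexly appears in the theory of the joint essential numerical range [14] and in the solvability criterion of Barvinok and Rudelson [15]. Lemma 5 is an elementary instance of it. Enumerating a leading eigenspace is also familiar from approximation algorithms [20]. The new step is Lemma 4, which shows that these two mechanisms together account for every instance.

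## 6 Hardness results

We use the exponential time hypothesis (ETH) [21] and its gap version (Gap-ETH) [22, 23], both against randomized algorithms in the usual bit model.

- ETH implies that $k$-clique in $s$-vertex graphs has no algorithm with running time $\phi(k)s^{o(k)}$, for any computable $\phi$ [24].
- Gap-ETH asserts that, for 3-CNF formulas with $N$ variables and $O(N)$ clauses, time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

**Construction.** Consider a constraint system with $k$ variables taking values in $\{1,\dots,s\}$ and with $p$ constraints. A constraint $(a,b,R)$ names two variables, possibly equal, and a $0/1$ matrix $R$ of allowed pairs of values. Each variable is named at most $D$ times, so $p\le Dk/2$.

Give variable $a$ a block $h_a=(x_a,y_a)\in\mathbb R^s\times\mathbb C$, regarded as a real vector. The points $\omega_j=(s+\mathrm ij)/(s-\mathrm ij)$, for $1\le j\le s$, lie on the unit circle, have rational coordinates, and are at least $1/s$ apart. Define three real quadratic forms on a block by

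$$f_1(x,y)=\|x\|^2-|y|^2,\qquad (f_2+\mathrm if_3)(x,y)=\sum_j\omega_jx_j^2-y^2.$$

If all three vanish, then $|\sum_j\omega_jx_j^2|=\|x\|^2$, so $x$ has at most one nonzero entry. Three equations thus select one of $s$ values. Points on a circle serve a similar purpose in [25], where the parameter is the dimension.

One further form encodes all the constraints:

$$f_0(h)=\frac1{Ds}\Big(\sum_{(a,b,R)}x_a'Rx_b-\frac pk\sum_a\|x_a\|^2\Big).$$

Each of these forms is bounded in absolute value by the squared norm of its argument. Matrix square roots therefore give $V=6k+2$ views for which $\|\Gamma_vh\|^2$ runs through

$$\|h_a\|^2\pm f_j(h_a)\quad(a\le k,\ j=1,2,3),\qquad k\big(\|h\|^2\pm f_0(h)\big).$$

Here $t=k(s+2)$, $n=8t$ and $\|\Gamma\|_F^2=(2k+6)t$.

**Lemma 13.** *If the system is satisfiable, then $|||\Gamma|||=8\sqrt k$. If every assignment violates at least $\beta Dk$ constraints, then $|||\Gamma|||\le(8-\gamma)\sqrt k$, where $\gamma=(\beta/(40s^2))^4$.*

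(See Appendix D.)

**Theorem 14.**

*(a) Assume Gap-ETH. There are $c,\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, no algorithm approximates the value of (2) within a factor $1+\epsilon$ in time $(1/\epsilon)^{cV}\operatorname{poly}(n,t)$. The same holds for (1) with the hinge loss $L(Y;Z)=(1-\langle Z,Y\rangle)_+$.*

*(b) Assume ETH. For squared loss, no algorithm approximates the value of (1) within a factor $1+\epsilon$ in time $\phi(V)(nt/\epsilon)^{o(V)}$, for any computable $\phi$.*

*(c) Deciding whether $m$ rational quadratic forms in $n$ variables have a common nonzero real root is W[1]-hard in $m$, even with coefficients of $O(\log n)$ bits. Under ETH, this problem has no algorithm with running time $\phi(m)n^{o(m)}$, for any computable $\phi$.*

*Proof.* The gaps in (a) and (b) will be at least inverse polynomial in $ks$. The data can therefore be rounded to $O(\log(ks))$ bits.

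(a) Apply the linear-size reduction to formulas with boundedly many occurrences of each variable [26], and pass to the clause-variable constraint system. Under Gap-ETH, time $2^{\Omega(N)}$ is then needed for systems with $N$ variables, $7$ values and constant degree $D_0$, to distinguish satisfiability from at least $\beta_0N$ violations. Here $\beta_0>0$ is a constant.

Merge the variables into groups of size $b$. This gives $k=\lceil N/b\rceil$, $s=7^b$ and $D=bD_0$. For $N\ge b$, Lemma 13 applies with $\beta=\beta_0/(2D_0)$. Choose the largest $b$ for which $\gamma\ge32\epsilon$. For small $\epsilon$ we have $b=\Theta(\log(1/\epsilon))$.

A $(1+\epsilon)$-approximation of $|||\Gamma|||$ now distinguishes the two cases, and $(1/\epsilon)^{cV}=2^{O(cN)}$. This is a contradiction for a small enough $c$, independent of $\epsilon$. For the hinge loss take $Z=\Gamma$ and $\alpha=1$. Since $|||\Gamma|||\ge1$, the value of (1) is $1/|||\Gamma|||$.

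(b) Encode $k$-clique with one constraint for each pair of distinct variables, taking $R$ to be the adjacency matrix. Lemma 13 applies with $D=k$ and $\beta=1/k^2$. Take $Z=\Gamma$, $L(Y;Z)=\frac12\|Y-Z\|_F^2$ and $\alpha=(8-\gamma)\sqrt k$.

If there is no clique, then $|||Z|||\le\alpha$, so the optimal value is $\frac12\|Z\|_F^2$. If there is a clique, the best multiple of an optimal atom improves on this value by at least $\gamma^2k/(2V)\ge\gamma^2/16$. Hence accuracy $\epsilon=(ks)^{-O(1)}$ decides $k$-clique, with $V=6k+2$.

(c) For the clique system, take the $4k$ homogeneous equations

$$f_0(h)=0,\qquad f_j(h_a)=0\quad(a\le k,\ j=1,2,3),\qquad \|h_a\|^2=\|h_1\|^2\quad(a\ge2).$$

A clique with vertices $j_1,\dots,j_k$ gives a solution: let $x_a$ be the $j_a$-th coordinate vector and let $y_a^2=\omega_{j_a}$. Conversely, a nonzero solution has $\sum_v\|\Gamma_vh\|=8\sqrt k\,\|h\|$, so Lemma 13 gives a clique. ■

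Part (a) matches the exponents in Theorems 10 and 12 up to a constant factor. Part (c) does the same for the $n^{O(m)}$ bound of [10].

## 7 Conclusion

Global multi-view training extends to any number of views at a cost of $(1/\epsilon)^{O(V)}$ times a polynomial of fixed degree. Under Gap-ETH, this exponent has the right order for general convex losses. The underlying reason is that, up to error $\epsilon$, the image of a ball under $m$ normalized quadratic forms splits into a convex part and a part attained in spectral subspaces of dimension $O(m/\epsilon^2)$. It remains open whether the constant in the exponent can be made small enough for practical use with three or four views.

# Supplementary Material

## A Proof of Proposition 2

Nesterov's theorem [7] states that, for $M\succeq0$,

$$\max_{z\in\{\pm1\}^n}z'Mz\ge\tfrac2\pi\max\{\langle M,\Phi_0\rangle:\Phi_0\succeq0,\ \operatorname{diag}\Phi_0=\mathbf 1\}.$$

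Assume $\Gamma\neq0$. Let $\Phi$ maximize $\langle\Gamma\Gamma',\Phi\rangle$ subject to $\Phi\succeq0$ and $\langle\Pi_v,\Phi\rangle\le1$ for all $v$, and call the value $S$. Write $\Phi=\Delta\Phi_0\Delta$, where $\Delta$ is diagonal and $\Phi_0\succeq0$ has unit diagonal. Then $\Delta z\in\mathcal C$ for every sign vector $z$. The theorem, applied to $M=\Delta\Gamma\Gamma'\Delta$, gives $S\le\frac\pi2|||\Gamma|||^2$.

By Slater's condition there are $\nu_v\ge0$ with $\sum_v\nu_v=S$ and $\Gamma\Gamma'\preceq\sum_v\nu_v\Pi_v$. Put $a_v=1+\lfloor V\nu_v/S\rfloor$. Then $\sum_va_v\le2V$ and $\nu_v\le2S\eta_v$, so $\|E_\eta\Gamma\|_{\rm sp}^2\le2S\le\pi|||\Gamma|||^2$. The number of admissible vectors $a$ is $\binom{2V}{V}\le4^V$. ■

## B Proof of Lemma 5 and Details of the Covering Algorithm

### B.1 Proof of Lemma 5

Write $\xi=\Sigma^{1/2}g$ with $g$ standard Gaussian. Fix $|\mu|\le1$ and put $K=\Sigma^{1/2}A(\mu)\Sigma^{1/2}$. The inner product of $\mu$ with the error vector is

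$$2w'A(\mu)\xi+(g'Kg-\operatorname{tr}K).$$

The first term is Gaussian with variance at most $288/r$. Its absolute value exceeds $24\sqrt{u/r}$ with probability at most $2e^{-u}$.

For the second term we use the Gaussian chaos inequality [27]:

$$\Pr\big(|g'Kg-\operatorname{tr}K|>2\|K\|_F\sqrt u+2\|K\|_{\rm sp}u\big)\le2e^{-u}.$$

Here $\|K\|_{\rm sp}\le2/r$ and $\|K\|_F^2\le\|\Sigma\|_{\rm sp}\operatorname{tr}\Sigma\le4/r$.

Take $u=7m$, so that $u/r\le\theta^2$. The two terms then total at most $32\theta$ for all $\mu\in\mathcal N(1/2)$, except with probability at most $4\cdot22^me^{-7m}<0.1$. The dual norm of a vector is at most twice its largest inner product with this net. ■

### B.2 Computing the subspaces

We use [16, Theorem 1]. Given a matrix $B$ of order $n'$, randomized block power iteration with $r$ vectors and $O(\delta^{-1}\log n')$ iterations returns orthonormal vectors $z_1,\dots,z_r$. With probability at least $0.99$, they satisfy

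$$|z_i'BB'z_i-\sigma_i(B)^2|\le\delta\,\sigma_{r+1}(B)^2\quad\text{for all }i\le r,$$

where $\sigma_i(B)$ are the singular values of $B$.

Apply this to $B=2I+A(\lambda)$, whose spectrum lies in $[1,3]$, with $\delta=\theta^3/(9r)$. The left side of (8), written for $B^2$, is then at most $\theta^3$. The matrices $B^2$ and $A(\lambda)$ have the same eigenvectors in the same order, and every eigenvalue difference of $B^2$ is at least the corresponding difference of $A(\lambda)$. By (8), condition (7) holds.

For each $\lambda$, perform $O(m\log(1/\theta))$ runs and keep the one with the largest trace in (7). Then (7) holds on the whole net with probability at least $0.9$.

### B.3 Proof of Corollary 9

Apply Theorem 8 with the $\ell_1$ norm on multipliers and accuracy $\delta\le1/4$. Use the form $z_{n+1}^2$ together with the matrices

$$\tilde A_j=\frac12\begin{bmatrix}A_j&b_j\\b_j'&0\end{bmatrix},\qquad 0\le j\le m,$$

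each of which has spectral norm at most $1$.

Let $x^*$ be optimal, and let $z$ be the listed point that serves $(x^*,1)/\sqrt2$. Then $|z_{n+1}^2-1/2|\le\delta$. The vector $x=z_{1:n}/z_{n+1}$ satisfies $\|x\|\le1+O(\delta)$ and

$$f_j(x)=d_j+2z'\tilde A_jz/z_{n+1}^2=f_j(x^*)+O(\delta).$$

Projection onto the ball changes each value by $O(\delta)$. Take $\delta$ to be a small constant multiple of $\epsilon$, and convert every listed point with $z_{n+1}^2\ge1/4$ in this way. Among the converted points that violate no constraint by more than $\epsilon$, return one with the smallest $f_0$. ■

## C Proof of Theorem 12 and Details of Recovery

### C.1 Proof of Lemma 11

The case $Y=0$ is trivial. Otherwise use Theorem 10 with accuracy $\delta=\epsilon/10$. Start from the level $s=\|Y\|_F/\sqrt V$ and the matrix $\Gamma=Y/(\sqrt V\|Y\|_F)$. These satisfy $|||\Gamma|||\le1$ and $\langle\Gamma,Y\rangle=s$.

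At level $s$, put $R=0$ and repeat the following step, which is Blackwell's approachability argument [17]. Find an atom $G$ with $\langle R,G\rangle\ge(1-\delta)|||R|||$, taking $G=0$ if $R=0$.

- If $\langle R,G\rangle<\langle R,Y/s\rangle$, replace $\Gamma$ by $(1-\delta)R/\langle R,G\rangle$. Then $|||\Gamma|||\le1$ and $\langle\Gamma,Y\rangle>(1-\delta)s$. Restart at level $(1+\delta)s$.
- Otherwise replace $R$ by $R+Y/s-G$. This increases $\|R\|_F^2$ by at most $\|Y/s-G\|_F^2\le4V$.

A restart requires $(1-\delta)s<|||Y|||^*$, so by (3) there are $O(\delta^{-1}\log(nV))$ restarts.

Stop once $J=\lceil4nV/\delta^2\rceil$ steps have been completed at one level. At that point

$$Y=\frac sJ\sum_{j\le J}G_j+\frac sJR,\qquad \|R/J\|_{\rm tr}\le2\sqrt{nV/J}\le\delta.$$

A singular value decomposition expands the last term in atoms. This gives an exact feasible factorization with $\|H\|_{2,1}\le(1+\delta)s$. The current $\Gamma$ has $\langle\Gamma,Y\rangle\ge s(1-\delta)/(1+\delta)$, and $(1+\delta)^2/(1-\delta)\le1+\epsilon$. ■

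### C.2 Proof of Theorem 12

Write $F(Y)=L(Y;Z)+\alpha|||Y|||^*$ and $\kappa=2+\ell/\alpha$. We may assume $L(0;Z)>0$. By (3), $F$ has a minimizer $Y^*$ in the ball $\mathcal B$ of the theorem. Let $F^*=F(Y^*)$. Then

$$L(0;Z)\le L(Y^*;Z)+\ell\|Y^*\|_F\le\kappa\sqrt V\,F^*.$$

Since $F$ is $(\ell+\alpha\sqrt n)$-Lipschitz on $\mathcal B$, it varies there by at most $2\sqrt n\,V\kappa^2F^*$. Put $\zeta=\epsilon/(2\sqrt n\,V\kappa^2)$. Then $F\le(1+\epsilon)F^*$ on the smaller ball $\mathcal B'=Y^*+\zeta(\mathcal B-Y^*)$.

Run the central-cut ellipsoid method starting from $\mathcal B$. At a center outside $\mathcal B$, use a cut that retains $\mathcal B$. At a center $Y_j\in\mathcal B$, obtain a subgradient $S_j$ of the loss, and obtain $(C_j,H_j,\Gamma_j)$ from Lemma 11. Retain the half-space $\langle S_j+\alpha\Gamma_j,Y-Y_j\rangle\le0$, and stop if its normal vector is zero.

After $O((nt)^2\log(1/\zeta))$ steps, the ellipsoid has smaller volume than $\mathcal B'$. Whether or not the method stopped early, some $Y\in\mathcal B'$ and some $Y_j\in\mathcal B$ therefore satisfy $\langle S_j+\alpha\Gamma_j,Y-Y_j\rangle\ge0$. Consequently

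$$\begin{aligned}(1+\epsilon)F^*\ge F(Y)&\ge L(Y_j;Z)+\langle S_j,Y-Y_j\rangle+\alpha\langle\Gamma_j,Y\rangle\\&\ge L(Y_j;Z)+\alpha\langle\Gamma_j,Y_j\rangle\\&\ge\frac{L(C_jH_j;Z)+\alpha\|H_j\|_{2,1}}{1+\epsilon}.\end{aligned}$$

Return the best pair $(C_j,H_j)$, and use $\epsilon/3$ in place of $\epsilon$. The number of calls to Theorem 10 is polynomial in $n$, $t$, $1/\epsilon$ and $\log\kappa$. Repeating each call logarithmically many times makes all of them succeed together with probability at least $2/3$. ■

## D Proof of Lemma 13

Scale $h$ so that $\|h\|^2=k$, and put $\Psi(h)=\sum_v\|\Gamma_vh\|$. By (2), $|||\Gamma|||=\max\Psi/\sqrt k$. Write $h_a=\rho_au_a$ with $\rho_a\ge0$ and $\|u_a\|=1$, and define

$$d_a=\Big(\sum_{j=1}^3f_j(u_a)^2\Big)^{1/2},\qquad d_0=|f_0(h)|/k.$$

We have $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$ for $|z|\le1$, and $\sum_a\rho_a=k-\frac12\sum_a(\rho_a-1)^2$. Therefore

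$$\Psi(h)\le8k-3\sum_a(\rho_a-1)^2-\frac14\sum_a\rho_ad_a^2-\frac k4d_0^2. \tag{11}$$

**Satisfiable systems.** Given a satisfying assignment $(j_a)$, let $x_a$ be $1/\sqrt2$ times the $j_a$-th coordinate vector, and let $y_a^2=\omega_{j_a}/2$. All forms vanish and all $\rho_a$ equal $1$. Thus $\Psi(h)=8k$, which is maximal by (11).

**Rounding one block.** Consider a unit vector $(x,y)$, and let $d$ be the Euclidean norm of $(f_1,f_2,f_3)$ at that vector. Put $S=\|x\|^2$ and $w=\sum_j\omega_jx_j^2$. Then $|S-1/2|\le d/2$ and $S\ge|w|\ge|y|^2-d\ge S-2d$. It follows that

$$4Sd\ge S^2-|w|^2=\frac12\sum_{i,j}x_i^2x_j^2|\omega_i-\omega_j|^2\ge\frac{S\,(S-\max_jx_j^2)}{2s^2}.$$

Hence $S-\max_jx_j^2\le8s^2d$, which also holds when $S=0$.

Choose an index $j$ with $x_j^2$ maximal. Let $\bar x$ have the single nonzero entry $\pm1/\sqrt2$ at $j$, with the sign of $x_j$ (either sign if $x_j=0$). Then

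$$\|x-\bar x\|^2\le(S-x_j^2)+|x_j^2-1/2|\le17s^2d. \tag{12}$$

**Rounding all blocks.** Let $\max\Psi=(8-\delta)k$. We may assume $\delta\le1$, since otherwise the claim is immediate. At a maximizer, (11) gives

$$\sum_a(\rho_a-1)^2\le\delta k/3,\qquad\sum_a\rho_ad_a^2\le4\delta k,\qquad d_0\le2\sqrt\delta.$$

Since $d_a^2\le3$, considering the cases $\rho_a\ge1/2$ and $\rho_a<1/2$ shows that $d_a^2\le2\rho_ad_a^2+12(\rho_a-1)^2$. Thus $\sum_ad_a^2\le12\delta k$ and $\sum_ad_a\le k\sqrt{12\delta}$.

Round every $u_a$ as in (12). Let $x$ and $\bar x$ now denote the concatenations of the $x_a$ and of the rounded vectors. Then

$$\|x-\bar x\|\le\sqrt{\delta k/3}+\Big(17s^2\sum_ad_a\Big)^{1/2}\le9s\,\delta^{1/4}\sqrt k.$$

The form $f_0$ depends only on $x$ and has spectral norm at most $1$. Therefore

$$|f_0(\bar x)|\le kd_0+2\sqrt k\,\|x-\bar x\|\le20s\,\delta^{1/4}k.$$

The supports of the $\bar x_a$ define an assignment. A constraint contributes $\bar x_a'R\bar x_b\le1/2$ if it is satisfied and $0$ otherwise, and $\|\bar x\|^2=k/2$. If at least $\beta Dk$ constraints are violated, then $f_0(\bar x)\le-\beta k/(2s)$. Comparing the two bounds gives $\delta\ge(\beta/(40s^2))^4$. ■
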